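\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}

\newcommand{\tr}[1]{\mathbf{#1}}
\newcommand{\bH}{\tr{H}}
\newcommand{\bT}{\tr{T}}
\newcommand{\bG}{\tr{G}}
\newcommand{\bK}{\tr{K}}
\newcommand{\bM}{\tr{M}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\B}{\mathcal{B}}
\newcommand{\nxt}{{\circ}}
\newcommand{\prv}{{\bullet}}
\newcommand{\wnxt}{\widehat{\circ}}
\newcommand{\wprv}{\widehat{\bullet}}
\newcommand{\U}{\mathbin{\mathsf{U}}}
\newcommand{\R}{\mathbin{\mathsf{R}}}
\newcommand{\here}[2]{[\![#1]\!]_{#2}}
\newcommand{\spl}[1]{\triangleright_{#1}}
\newcommand{\first}{\mathit{first}}
\newcommand{\sat}{\mathit{sat}}
\newcommand{\Step}{\mathit{Step}}
\newcommand{\Back}{\mathit{Back}}
\newcommand{\Test}{\mathit{Test}}

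\title{When Can Future Dependencies Be Removed\\ from Metric Temporal Logic Programs on Finite Traces?}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A recent reduction of metric equilibrium logic to logic programs produces rules that mention only the current and the previous state. Since previous operators occur in rule heads, an atom can still be derived from a later state. We ask when this can be avoided, that is, when a formula can be replaced by a \emph{present-centered} program with any number of auxiliary atoms.

We answer the question for finite, strictly timed traces and arbitrary intervals. A replacement that is valid in every context exists exactly when the here-and-there models of the formula are closed under a splicing operation. A replacement that is valid in every present-centered context exists exactly when they are closed under keeping only the first state where ``here'' and ``there'' differ. Both conditions are \textsc{PSpace}-complete for time bounds in unary. One translation serves both cases. Its size is singly exponential in the length of the formula and polynomial in the value of the largest time bound. The exponential is unavoidable, even in the empty context and even for non-metric past-future rules. We also show that the existence of an equilibrium model for metric past-future rules, with time bounds in binary, is \textsc{ExpSpace}-complete.
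\end{abstract}

\section{Introduction}

Describing a dynamic system often requires both defaults and deadlines. Metric Equilibrium Logic (MEL; \citealp{mel}) provides both by extending the logic behind Answer Set Programming (ASP) with temporal operators indexed by intervals. For instance, an elevator may be specified by
\begin{equation}\label{eq:lift}
\Box(\mathit{press}\to\mathit{moving}\U_{[0..3]}\mathit{arrives}).
\end{equation}

Incremental solvers such as \emph{telingo} \citep{telingo} extend a trace one state at a time. This works best when nothing is derived from a later state, a principle that goes back to \citet{gabbay}. With this motivation, \citet{source}, from whom we borrow~\eqref{eq:lift}, reduce metric formulas to programs whose bodies and heads refer only to the current and the previous state. Their reduction covers intervals $[0..n]$ on binary metric operators, is polynomial in $n$ and the length of the formula, and is valid in every context. Future dependencies survive it, however. For a subformula $\mu=\nxt_I\psi$ it generates the rule
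\[
\wnxt\Box(\prv_I\top\wedge\ell_\psi\to\prv\ell_\mu),
\]
which derives an atom of the previous state from an atom of the current one. Programs without previous operators in their heads are called \emph{present-centered}. They can be solved by composing one module per state \citep{telf}. We therefore ask: \emph{which formulas can be replaced by a present-centered program when auxiliary atoms are allowed, and how large must that program be?}

The closest earlier result is Theorem~5 of \citet{telf}, also presented by \citet{survey}. It states that every \emph{past-future} rule can be converted into a present-centered program with the same equilibrium models. This is a sufficient syntactic condition for non-metric rules, and its statement mentions neither contexts nor size. Splittable and past-present programs \citep{splittable,pastpresent} are likewise syntactic classes. The metric translations of \citet{implementing} produce a different program for each trace length. We know of no earlier characterization or size lower bound for our question. Our approach resembles that of \citet{eftw}, who use a closure property of here-and-there models to decide when disjunction can be eliminated.

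In this paper, we answer the question for finite, strictly timed traces and arbitrary intervals. The answer depends on the contexts in which the program must stand in for the formula. For all contexts, it can do so exactly when the formula is \emph{closed under splicing} (Theorem~\ref{thm:all}). For present-centered contexts, it can do so exactly when the formula is \emph{closed under first deviations} (Theorem~\ref{thm:forward}). Formula~\eqref{eq:lift} has the second property but not the first. Hence previous operators in heads are necessary for a reduction that is valid in every context, already for the elevator.

Whenever a replacement exists, one fixed translation provides it. Its size is $2^{O(|\varphi|)}n^{O(1)}$, where $n$ is the largest time bound (Theorem~\ref{thm:size}). The time bounds stay out of the exponent even for punctual intervals. The exponential in $|\varphi|$ cannot be avoided, even for non-metric past-future rules (Theorem~\ref{thm:lower}). As an application, we determine the complexity of metric past-future rules (Theorem~\ref{thm:expspace}).

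Section~\ref{sec:logic} recalls the logic and its programs. Section~\ref{sec:closure} introduces the two closure properties. Section~\ref{sec:translation} gives the translation and the characterizations, and Section~\ref{sec:cost} the lower bounds. Proofs not given in the text are in the appendix.

\section{Metric Equilibrium Logic and Present-centered Programs}\label{sec:logic}

\emph{Metric formulas} are built from atoms and $\bot$ with $\wedge,\vee,\to$, the future operators $\nxt_I,\U_I,\R_I$ and the past operators $\prv_I,\mathsf{S}_I,\mathsf{T}_I$. Here $I$ is an interval $[a..b]$ or $[a..\omega)$ of natural numbers. We omit $I=[0..\omega)$ and then call the operator \emph{non-metric}. We use the abbreviations
\begin{gather*}
\neg\varphi=\varphi\to\bot,\qquad \top=\neg\bot,\qquad
\Diamond_I\varphi=\top\U_I\varphi,\qquad \Box_I\varphi=\bot\R_I\varphi,\\
\mathbb{F}=\neg\nxt\top,\qquad
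\wnxt_I\varphi=\neg\nxt_I\top\vee\nxt_I\varphi,\qquad
\wprv_I\varphi=\neg\prv_I\top\vee\prv_I\varphi .
\end{gather*}
The length $|\varphi|$ is the number of nodes in the syntax tree of $\varphi$. We let $n_\varphi$ be the maximum of $1$ and the finite interval endpoints in $\varphi$. A finite theory is identified with its conjunction.

\paragraph{Semantics.}
A \emph{trace} $\bT=T_0\cdots T_{\lambda-1}$ is a sequence of sets of atoms, called states. \emph{Throughout the paper, $1\le\lambda<\omega$, and traces come with a strictly increasing timing function $\tau:[0..\lambda)\to\mathbb{N}$.} We write $\bH\le\bT$ if $H_k\subseteq T_k$ for all $k$. For such traces, satisfaction in the timed HT-trace $\bM=(\langle\bH,\bT\rangle,\tau)$ is defined as follows \citep{mel}.
\begin{enumerate}
\item $\bM,k\models a$ iff $a\in H_k$, and $\bot,\wedge,\vee$ are read classically.
\item $\bM,k\models\varphi\to\psi$ iff $\bM',k\models\varphi$ implies $\bM',k\models\psi$, both for $\bM'=\bM$ and for $\bM'=(\langle\bT,\bT\rangle,\tau)$.
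\item $\bM,k\models\nxt_I\varphi$ iff $k+1<\lambda$, $\tau(k+1)-\tau(k)\in I$ and $\bM,k+1\models\varphi$.
\item $\bM,k\models\varphi\U_I\psi$ iff for some $j\in[k..\lambda)$ with $\tau(j)-\tau(k)\in I$, $\psi$ holds at $j$ and $\varphi$ holds at all $i\in[k..j)$.
\item $\bM,k\models\varphi\R_I\psi$ iff for all $j\in[k..\lambda)$ with $\tau(j)-\tau(k)\in I$, $\psi$ holds at $j$ or $\varphi$ holds at some $i\in[k..j)$.
\end{enumerate}
The past operators are the mirror images of the future ones. We leave $\tau$ implicit and define, for a theory $\Gamma$,
\[
\here{\Gamma}{\bT}=\{\bH\le\bT\mid(\langle\bH,\bT\rangle,\tau),0\models\gamma\text{ for all }\gamma\in\Gamma\}.
\]
The \emph{HT-models} of $\Gamma$ are the pairs $\langle\bH,\bT\rangle$ with $\bH\in\here{\Gamma}{\bT}$. The trace $\bT$ is a \emph{total model} if $\bT\in\here{\Gamma}{\bT}$, and an \emph{equilibrium model} if $\here{\Gamma}{\bT}=\{\bT\}$.

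We use two facts from \citet{mel}. The first is \emph{persistence}: whatever holds at $k$ in $\langle\bH,\bT\rangle$ holds at $k$ in $\langle\bT,\bT\rangle$. In particular, $\here{\Gamma}{\bT}$ is empty or contains $\bT$. The second is that $\neg\varphi$ holds in $\langle\bH,\bT\rangle$ iff $\varphi$ fails in $\langle\bT,\bT\rangle$.

\paragraph{Programs.}
A \emph{regular literal} is an atom or a negated atom. A \emph{past literal} is $\prv_Ia$, $\wprv_Ia$ or the negation of one of these, where $a$ is an atom or $\top$.

\begin{definition}[\citealp{telf,source}]
A \emph{program} is a finite set of \emph{initial rules} $B\to C$, \emph{dynamic rules} $\wnxt\Box(B\to C)$ and \emph{final rules} $\Box(\mathbb{F}\to(B\to C))$. The body $B$ is a conjunction of literals and the head $C$ is a disjunction of literals. Past literals occur only in dynamic rules. The program is \emph{present-centered} if all head literals are regular.
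\end{definition}

The three kinds of rules require $B\to C$ at position $0$, at all positions $k>0$, and at position $\lambda-1$, respectively. We call these requirements the \emph{instances} of the rule. Within a program, $\Box(B\to C)$ stands for an initial rule together with its dynamic copy. A \emph{constraint} is a rule with head $\bot$. Its satisfaction depends only on $\bT$.

\paragraph{Replacement.}
From now on, $\A$ is the set of atoms of the formula $\varphi$ under discussion. The other atoms of a program are \emph{auxiliary}. The \emph{projection} $\bT|_\B$ intersects every state with $\B$ and keeps $\tau$.

\begin{definition}
Let $P$ be a program. A \emph{context} is a theory $\Gamma$ over an alphabet $\B\supseteq\A$ that contains no auxiliary atom of $P$. We say that $P$ \emph{replaces} $\varphi$ in $\Gamma$ if the equilibrium models of $\{\varphi\}\cup\Gamma$ are exactly the projections onto $\B$ of the equilibrium models of $P\cup\Gamma$.
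\end{definition}

Replacement in all contexts over $\A$ is the strong equivalence modulo auxiliary atoms used by \citet{source}. In general, a context may have atoms of its own.

\section{Two Closure Properties}\label{sec:closure}

For $\bH,\bG\le\bT$ and $k\in[0..\lambda]$, the \emph{splice} of $\bH$ and $\bG$ at $k$ is
\[
\bH\spl{k}\bG=H_0\cdots H_{k-1}\,G_k\cdots G_{\lambda-1}.
\]
A \emph{point deviation} of $\bT$ is a trace $\bH\le\bT$ that differs from $\bT$ in exactly one state. If $\bH\ne\bT$ and $k$ is least with $H_k\ne T_k$, the \emph{first deviation} of $\bH$ is the point deviation $\first(\bH)=\bH\spl{k+1}\bT$.

\begin{definition}
A theory $\Gamma$ is
\begin{itemize}
\item \emph{closed under splicing} if $\bH\spl{k}\bG\in\here{\Gamma}{\bT}$ whenever $\bH,\bG\in\here{\Gamma}{\bT}$ and $G_i=T_i$ for all $i<k$;
\item \emph{closed under first deviations} if $\first(\bH)\in\here{\Gamma}{\bT}$ whenever $\bH\in\here{\Gamma}{\bT}\setminus\{\bT\}$.
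\end{itemize}
Both conditions range over all $\bT$ and $\tau$.
\end{definition}

The first property says that admissibly dropping atoms from the past creates no new obligations for the future. The second says that the earliest state of a counterexample to minimality is a counterexample by itself. Taking $\bG=\bT$ shows that the first implies the second.

Both properties are preserved by unions of theories. They are also preserved when the alphabet is enlarged. Indeed, projection commutes with splicing, and
\begin{equation}\label{eq:proj}
\first(\bH)|_\A\ \text{ is either }\ \bT|_\A\ \text{ or }\ \first(\bH|_\A).
\end{equation}

\begin{proposition}\label{prop:pc}
Every present-centered program is closed under splicing.
\end{proposition}

A \emph{metric past-future rule} has the form of an initial, dynamic or final rule, but its body and head are formulas. Outside negated subformulas, the body contains no future operators, and the head contains neither past operators nor implications. This includes the past-future rules of \citet{telf}.

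\begin{proposition}\label{prop:pf}
Every set of metric past-future rules is closed under first deviations.
\end{proposition}

For instance, \eqref{eq:lift} is closed under first deviations. It is not closed under splicing. To see this, abbreviate its atoms by their initials and take $\tau(k)=k$ and
\[
\bT=\{p,m,a\}\{a\},\qquad \bH=\{p,m\}\{a\},\qquad \bG=\{p,m,a\}\,\emptyset .
\]
Each of $\bH$ and $\bG$ keeps one arrival and satisfies~\eqref{eq:lift}, whereas $\bH\spl{1}\bG=\{p,m\}\,\emptyset$ keeps none.

Splicing can fail even with a past body and an atomic head. For $\Box(\prv(\prv a\to b)\to c)$, take $\bT=\{a\}\{b,c\}\{c\}$, $\bH=\emptyset\,\{b,c\}\{c\}$, $\bG=\{a\}\{c\}\,\emptyset$ and $k=1$. The formula $\Box(\Diamond_{[0..3]}a\to b)$ has neither property, as shown by $\bT=\{b\}\{a,b\}$ and $\bH=\emptyset\,\emptyset$ with $\tau(k)=k$. Its variant $\Box(\neg\neg\Diamond_{[0..3]}a\to b)$ has both, because for fixed $\bT$ it constrains each $H_k$ separately.

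\begin{proposition}\label{prop:decide}
For a formula $\varphi$, each closure property is decidable in space polynomial in $|\varphi|$ and $n_\varphi$. With time bounds in unary, both problems are \textsc{PSpace}-complete.
\end{proposition}

\section{Translation into Present-centered Programs}\label{sec:translation}

In this section we construct, for every metric formula $\varphi$, a present-centered program $\pi(\varphi)$ for which the next two theorems hold. Recall that traces are finite and strictly timed.

\begin{theorem}[Arbitrary contexts]\label{thm:all}
The following are equivalent.
\begin{enumerate}
\item[(a)] Some present-centered program replaces $\varphi$ in every context over $\A$.
\item[(b)] $\varphi$ is closed under splicing.
\item[(c)] $\pi(\varphi)$ replaces $\varphi$ in every context.
\end{enumerate}
In this case, the HT-models of $\varphi$ are also exactly the projections of those of $\pi(\varphi)$.
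\end{theorem}

\begin{theorem}[Present-centered contexts]\label{thm:forward}
The following are equivalent.
\begin{enumerate}
\item[(a)] Some present-centered program replaces $\varphi$ in every context that is a present-centered program, possibly with atoms of its own.
\item[(b)] $\varphi$ is closed under first deviations.
\item[(c)] $\pi(\varphi)$ replaces $\varphi$ in every context that is closed under first deviations.
\end{enumerate}
\end{theorem}

By Proposition~\ref{prop:pf}, any finite part of a theory of metric past-future rules can thus be translated independently of the rest.

Necessity does not follow from Proposition~\ref{prop:pc} alone, because a program might use different auxiliary ``there'' traces for different ``here'' traces. Suitable contexts rule this out.

\begin{lemma}\label{lem:nec}
In both theorems, (a) implies (b).
\end{lemma}

\paragraph{Summaries.}
Let $n=n_\varphi$. A \emph{letter} is a triple $(X,Y,d)$ with $X\subseteq Y\subseteq\A$ and $d\in[1..n+1]$. The \emph{word} of a timed HT-trace has the letters $(H_k,T_k,d_k)$, where $d_0=n+1$ and $d_k=\min\{\tau(k)-\tau(k-1),n+1\}$ for $k>0$. No interval of $\varphi$ separates two numbers above $n$, so the word determines whether $\varphi$ holds.

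We summarize prefixes and suffixes of words by bit strings. With punctual intervals, a nondeterministic automaton for $\varphi$ may have exponentially many states in $n$, so the subset construction would give strings that are too long. Instead, we store a bounded window of letters and apply the subset construction to just one truth value per subformula. Treating the bounded and unbounded parts of a metric formula separately is an idea from classical determinization and monitoring \citep{np,how}.

\begin{lemma}\label{lem:sum}
In time $2^{O(|\varphi|)}n^{O(1)}$ one can construct non-empty bit strings $\alpha(\varepsilon),\beta(\varepsilon)$ and Boolean circuits $\Step,\Back,\Test$ with the following property. Define strings of a fixed length by $\alpha(ux)=\Step(\alpha(u),x)$ and $\beta(xv)=\Back(x,\beta(v))$ for letters $x$. Then, for all words $u,v$ with $uv\ne\varepsilon$,
\[
\Test(\alpha(u),\beta(v))=1\quad\text{iff}\quad uv\text{ is the word of an HT-model of }\varphi.
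\]
\end{lemma}

\paragraph{The guessing layer.}
The first part of $\pi(\varphi)$ records the summaries of $\langle\bT,\bT\rangle$. Let $C_1$ be a circuit with inputs $Y$ (one bit $y_a$ for each $a\in\A$), $d$, $\alpha^-$, $\alpha^+$, $\beta^-$, $\beta^+$ that outputs $1$ iff
\[
\alpha^+=\Step(\alpha^-,(Y,Y,d)),\qquad
\beta^-=\Back((Y,Y,d),\beta^+),\qquad
\Test(\alpha^+,\beta^+)=1 .
\]
All circuits use binary NAND gates, and a \emph{wire} is an input bit or a gate. Each wire $g$ of $C_1$ becomes an auxiliary atom with the rule $\Box(g\vee\neg g)$, so it has the same value here and there. We add constraints that enforce the following, bit by bit.
\begin{itemize}
\item In every state, each gate has the correct value, the output is $1$, and $y_a$ holds iff $a$ does.
\item In the initial state, $d=n+1$ and $\alpha^-=\alpha(\varepsilon)$. In the final state, $\beta^+=\beta(\varepsilon)$.
\item In every non-initial state, $\alpha^-$ and $\beta^-$ equal the previous values of $\alpha^+$ and $\beta^+$. Moreover, $d=x$ if $\prv_{[x..x]}\top$ holds for an $x\in[1..n]$, and $d=n+1$ if $\prv_{[n+1..\omega)}\top$ holds.
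\end{itemize}
For example, equality of $g$ with the previous value of $h$ is enforced by the dynamic constraints $g\wedge\neg\prv h\to\bot$ and $\neg g\wedge\prv h\to\bot$. Information about later states is thus guessed, and wrong guesses are rejected later. No rule derives an atom from a later state.

\paragraph{The checking layer.}
The second part examines a trace $\bH\le\bT$ by the saturation technique of \citet{eg}, applied to each state separately. A saturated state retains no information about $\bH$, so the check must be able to restart from the summary of $\bT$.

Let $C_2$ be a circuit that reads $Y,d,\alpha^-,\beta^+$ and has further inputs $X$ (one bit $x_a$ for each $a\in\A$), summaries $\sigma^-,\sigma^+$, and a restart bit $\rho$. Its output wire $\mathit{out}$ is $1$ iff
\begin{equation}\label{eq:c2}
\begin{gathered}
X\subseteq Y,\qquad \sigma^+=\Step(\sigma^-,(X,Y,d)),\qquad \Test(\sigma^+,\beta^+)=1,\\
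\text{and if }\rho=1\text{ then }\sigma^-=\alpha^-\text{ and }X\ne Y .
\end{gathered}
\end{equation}
We introduce an atom $\sat$ and two atoms $g^0,g^1$ for each wire $g$ of $C_2$. The program $\pi(\varphi)$ consists of the guessing layer and the rules in Table~\ref{tbl:check}. It is present-centered.

\begin{table}[ht]\centering
\caption{The checking layer. Here $b$ and $c$ range over $\{0,1\}$.}\label{tbl:check}
\medskip
\begin{tabular}{lll}\hline
 & Rules & For each\\\hline
(R1) & $\Box(g^0\vee g^1)$,\quad $\Box(g^0\wedge g^1\to\sat)$,\quad $\Box(\sat\to g^b)$ & wire $g$ of $C_2$\\
(R2) & $\Box(f^b\wedge g^c\to h^{1-bc})$ & gate $h$ with inputs $f,g$\\
(R3) & $\Box(\mathit{out}^0\to\sat)$,\quad $\Box(\neg\sat\to\bot)$ & \\
(R4) & $\Box(g\to g^1)$,\quad $\Box(\neg g\to g^0)$ & bit $g$ of $Y,d,\alpha^-,\beta^+$\\
(R5) & $\Box(a\to x_a^1)$,\quad $\Box(x_a^1\wedge y_a\to a)$ & $a\in\A$\\
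(R6) & $\rho^1$,\quad $\wnxt\Box\bigl(\rho^0\wedge\prv(\sigma_j^+)^b\to(\sigma_j^-)^b\bigr)$ & bit position $j$\\\hline
\end{tabular}
\end{table}

To describe its models, let $\bH^{[i..l]}$ be the trace that agrees with $\bH$ on $[i..l]$ and with $\bT$ elsewhere. We call $\bH\le\bT$ \emph{segmentable} if it agrees with $\bT$ outside a family of disjoint intervals, its \emph{segments}, such that every segment $[i..j]$ satisfies
\[
H_i\ne T_i\qquad\text{and}\qquad \bH^{[i..l]}\in\here{\varphi}{\bT}\ \text{ for all }l\in[i..j].
\]
The trace $\bT$ itself is segmentable, with no segments. The next lemma holds for every $\varphi$.

\begin{lemma}\label{lem:prog}
Projection onto $\A$ is a bijection from the total models of $\pi(\varphi)$ to those of $\varphi$. Let $\widehat\bT$ correspond to $\bT$. The projections of the members of $\here{\pi(\varphi)}{\widehat\bT}$ are exactly the segmentable traces, and $\widehat\bT$ is the only member that projects to $\bT$.
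\end{lemma}

\begin{proof}[Proof of Theorems~\ref{thm:all} and~\ref{thm:forward}]
In both theorems (c) implies (a), using Proposition~\ref{prop:pc} for the second. By Lemma~\ref{lem:nec}, it remains to derive (c) from (b).

Let $\Gamma$ be a context over $\B$. By Lemma~\ref{lem:prog}, the total models of $\pi(\varphi)\cup\Gamma$ correspond bijectively to the total models $\tr V$ of $\{\varphi\}\cup\Gamma$. Fix such a $\tr V$ and let $\bT=\tr V|_\A$. By the same lemma, the model corresponding to $\tr V$ fails to be in equilibrium iff
\begin{equation}\label{eq:seg}
\text{some }\tr Y\in\here{\Gamma}{\tr V}\setminus\{\tr V\}\text{ has a segmentable projection }\tr Y|_\A .
\end{equation}
On the other hand, $\tr V$ fails to be in equilibrium iff
\begin{equation}\label{eq:mod}
\text{some }\tr Y\in\here{\Gamma}{\tr V}\setminus\{\tr V\}\text{ has }\tr Y|_\A\in\here{\varphi}{\bT}.
\end{equation}
We show that \eqref{eq:seg} and~\eqref{eq:mod} are equivalent.

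Suppose that $\varphi$ is closed under splicing. If $\bH\in\here{\varphi}{\bT}$ first differs from $\bT$ at $i$, then $\bH^{[i..l]}=\bH\spl{l+1}\bT\in\here{\varphi}{\bT}$ for all $l\ge i$. So $\bH$ is segmentable, with the single segment $[i..\lambda-1]$. Conversely, let $\bH$ have the segments $[i_1..j_1],\dots,[i_t..j_t]$, from left to right. Put $\bK_0=\bT$ and $\bK_r=\bK_{r-1}\spl{i_r}\bH^{[i_r..j_r]}$. By induction every $\bK_r$ lies in $\here{\varphi}{\bT}$, and $\bK_t=\bH$. The segmentable traces are therefore exactly the members of $\here{\varphi}{\bT}$. This gives the equivalence, and also the last claim of Theorem~\ref{thm:all}.

Suppose instead that $\varphi$ and $\Gamma$ are closed under first deviations, and let $\tr Y$ witness \eqref{eq:seg} or~\eqref{eq:mod}. Put $\bH=\tr Y|_\A$. If $\bH\ne\bT$, then $\first(\bH)\in\here{\varphi}{\bT}$. For~\eqref{eq:mod} this is the assumption on $\varphi$. For~\eqref{eq:seg} it holds because $\first(\bH)=\bH^{[i..i]}$, where $i$ starts the leftmost segment. By~\eqref{eq:proj}, $\first(\tr Y)|_\A$ is thus either $\bT$ or a point deviation in $\here{\varphi}{\bT}$. In either case it is segmentable and lies in $\here{\varphi}{\bT}$. Since $\first(\tr Y)\in\here{\Gamma}{\tr V}\setminus\{\tr V\}$, it witnesses both \eqref{eq:seg} and~\eqref{eq:mod}.
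\end{proof}

The proof shows that in (c) projection is a bijection between equilibrium models. The program has a constant number of rules per wire and $O(n\log(n+1))$ constraints for $d$, all with a bounded number of literals. Lemma~\ref{lem:sum} therefore gives the following bound.

\begin{theorem}\label{thm:size}
For every metric formula $\varphi$, the program $\pi(\varphi)$ has size $2^{O(|\varphi|)}n_\varphi^{O(1)}$ and can be constructed within a time bound of the same form.
\end{theorem}

\section{The Cost of Removing Future Dependencies}\label{sec:cost}

With previous operators in heads, non-metric formulas have translations of linear size \citep{telf,source}. We show that forbidding them costs an exponential. The reason is the following form of the splitting theorem \citep{splitting}, which also underlies the point-wise translation of \citet{telf}.

\begin{lemma}\label{lem:local}
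Let $P$ be present-centered. A trace $\bT$ is an equilibrium model of $P$ iff every position $k$ satisfies a condition that depends only on $T_k$, on whether $k$ is first or last, and, for $k>0$, on $T_{k-1}$ and $\tau(k)-\tau(k-1)$. The condition can be checked in polynomial space.
\end{lemma}

We use atoms $p_1,\dots,p_m,s,c$. For a literal $\ell$ and $r\in\{1,2\}$, let
\begin{gather*}
\gamma_1(\ell)=\Box(c\vee\ell),\qquad
\gamma_2(\ell)=\Box c\vee\bigl(c\U(\ell\wedge(c\to\Box c))\bigr),\\
\mu_r=\bigwedge_{i=1}^m\bigl((p_i\wedge\gamma_r(p_i))\vee(\neg p_i\wedge\gamma_r(\neg p_i))\bigr).
\end{gather*}
Let $\theta_{m,r}$ be the conjunction of $\Box(x\vee\neg x)$ for $x\in\{p_1,\dots,p_m,s\}$ and
\[
\Box\neg\neg c,\qquad \Box(s\to c),\qquad \wnxt\Box(s\wedge\neg\prv s\to\bot),\qquad \Diamond(s\wedge\mu_r).
\]
These formulas are non-metric and have length $O(m)$. Their equilibrium models list two disjoint sets of $m$-bit vectors. Counting such sets is a familiar method for proving succinctness in temporal logic \citep{evw}.

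\begin{theorem}\label{thm:lower}
Let $m\ge2$. The formula $\theta_{m,1}$ is a conjunction of past-future rules, and $\theta_{m,2}$ is closed under splicing. Every present-centered program that replaces either formula in the empty context has at least $2^m$ atoms.
\end{theorem}

The dependence on $|\varphi|$ in Theorem~\ref{thm:size} is thus optimal, up to the constant in the exponent, for the formulas of both characterizations. The bound concerns one program for all trace lengths. It does not apply to an unfolding that grows with the horizon.

\citet{bp} proved that non-metric temporal equilibrium logic over infinite traces is \textsc{ExpSpace}-complete. Unfolding binary time bounds before running a procedure of that complexity would take doubly exponential space. For past-future rules, Theorem~\ref{thm:size} avoids the second exponential.

\begin{theorem}\label{thm:expspace}
Deciding whether a finite set of metric past-future rules, with time bounds in binary, has a finite, strictly timed equilibrium model is \textsc{ExpSpace}-complete. The upper bound holds for all formulas closed under first deviations. The lower bound holds for non-metric rules.
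\end{theorem}

\section{Conclusion}

Over finite, strictly timed traces, we have determined when future dependencies can be removed from a metric formula. Closure under splicing is the exact condition for arbitrary contexts, and closure under first deviations is the exact condition for present-centered ones. In both cases the worst-case cost is singly exponential in the length of the formula and at most polynomial in the time bounds.

Our translation uses disjunction within each state and is not tuned for practical solving. It would be useful to identify large fragments with polynomial translations, and to find the analogous characterization for programs without disjunction. We also leave open the cases of infinite traces and non-strict timing.

\appendix
\section{Proofs}

When $\bT$ is fixed, ``holds in $\bH$'' means ``holds in $\langle\bH,\bT\rangle$''.

\subsection{Local Equations for Truth Values}

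The \emph{value} of a formula at a position is $2$ if it holds in $\bH$, $1$ if it holds only in $\bT$, and $0$ otherwise. Values are compositional \citep[Section~3]{source}. Conjunction and ``for all'' are evaluated by minimum, and disjunction and ``for some'' by maximum. An implication has value $2$ if the value of its antecedent is at most that of its consequent, and otherwise has the value of its consequent.

Let $n=n_\varphi$. We extend the word of a timed HT-trace to $\mathbb{Z}$ by putting a blank letter at every position outside $[0..\lambda)$.

\begin{lemma}\label{lem:eq}
There are formulas $\psi_1,\dots,\psi_q=\varphi$ with $q\le2|\varphi|$, constants $b_i\in\{0,2\}$, directions $\delta_i\in\{-1,1\}$ and functions $f_i$, all computable in time polynomial in $|\varphi|$ and $n$, with the following property. For any word, let $v_i(p)$ be the value of $\psi_i$ at $p$, or $b_i$ if $p$ is blank. Then, for all $p\in\mathbb{Z}$,
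\begin{equation}\label{eq:local}
v_i(p)=f_i\bigl(\text{the letters and }v_1,\dots,v_{i-1}\text{ on }[p-n..p+n];\ v_i(p+\delta_i)\bigr).
\end{equation}
These equations have no other solution that takes the values $b_i$ at blank positions.
\end{lemma}

\begin{proof}
List the subformulas of $\varphi$ bottom-up. Just before each binary temporal subformula with an interval $[a..\omega)$, $a>0$, insert its non-metric version. Let $b_i=2$ for non-metric release and trigger formulas, and $b_i=0$ otherwise. Let $\delta_i=-1$ for non-metric since and trigger formulas, and $\delta_i=1$ otherwise. At a blank position, $f_i$ returns $b_i$.

Now let $p$ be non-blank. If $\psi_i$ is $\psi_j\U\psi_l$ or $\psi_j\R\psi_l$, then $v_i(p)$ is
\[
\max\{v_l(p),\min\{v_j(p),v_i(p+1)\}\}\quad\text{or}\quad
\min\{v_l(p),\max\{v_j(p),v_i(p+1)\}\},
\]
respectively. The choice of $b_i$ makes this correct at $p=\lambda-1$. Non-metric since and trigger are symmetric.

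In all other cases $f_i$ ignores its last argument. Atoms, $\bot$, Boolean connectives, $\nxt_I$ and $\prv_I$ are immediate. By strictness, positions that are $t$ steps apart are at least $t$ time units apart. A binary operator with a bounded interval therefore inspects only positions in $[p-n..p+n]$, and the sums of the delays in their letters decide membership in the interval. For $\psi_j\U_{[a..\omega)}\psi_l$ with $a>0$, the witnesses in $[p..p+n)$ are inspected directly. All later witnesses meet the time bound. If $p+n<\lambda$, together they contribute the minimum of $v_j$ on $[p..p+n)$ and the value of $\psi_j\U\psi_l$ at $p+n$. The other three operators are dual or symmetric.

Uniqueness follows by induction on $i$ and, for fixed $i$, by induction on $p$, starting from the end of the word that lies in direction $\delta_i$.
\end{proof}

\subsection{Proofs of Section~\ref{sec:closure}}

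\begin{proof}[Proof of Proposition~\ref{prop:pc}]
Let $\bH,\bG\in\here{P}{\bT}$, where $\bG$ agrees with $\bT$ below $k$, and let $\bK=\bH\spl{k}\bG$. All instances hold in $\bT$ by persistence. An instance at $l$ reads only the states $l-1$ and $l$. For $l<k$ it holds in $\bK$ because it holds in $\bH$, and for $l>k$ because it holds in $\bG$.

Let $l=k$. We have $\bK\le\bG$, and for fixed $\bT$ every literal is monotone in the here trace. If the body holds in $\bK$, it thus holds in $\bG$, and so the head holds in $\bG$. The head consists of regular literals and $K_k=G_k$, so it holds in $\bK$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:pf}]
Fix $\bT$. Negated subformulas do not depend on the here trace. By structural induction, the truth of a body at $l$ depends only on the here states up to $l$. Likewise, the truth of a head at $l$ depends only on the here states from $l$ on, and is monotone in them.

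Let $\bH$ satisfy the rules, let $\bK=\bH\spl{k}\bT$ for any $k$, and suppose that the body of an instance at $l$ holds in $\bK$. If $l<k$, it holds in $\bH$, so the head holds in $\bH$ and hence in $\bK\ge\bH$. If $l\ge k$, the body holds in $\bT$ by persistence. Then the head holds in $\bT$ and hence in $\bK$, which agrees with $\bT$ from $l$ on. So $\bK$ satisfies the rules, and $\first(\bH)$ is of this form.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:decide}]
We guess a counterexample from left to right. It consists of $\bT$, the capped delays, and either $\bH,\bG,\bH\spl{k}\bG$ or $\bH,\first(\bH)$. The required relation between these traces can be checked state by state with constant additional memory. For each here trace we also guess the values $v_i(p)$, verify~\eqref{eq:local} in a sliding window of $2n+1$ positions, and record $v_q(0)$. By Lemma~\ref{lem:eq}, verified values are correct. This takes space polynomial in $|\varphi|$ and $n$, and Savitch's theorem gives the upper bound.

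Satisfiability of future LTL formulas over finite traces is \textsc{PSpace}-complete \citep{dgv}. Given such a formula $\chi$ and a new atom $a$, consider $\neg\neg\nxt\chi\wedge(\nxt a\to a)$. If $\chi$ is unsatisfiable, this formula has no HT-models and thus has both properties. Otherwise, take a trace $\bT$ that satisfies $\nxt\chi$ and has $a$ in states $0$ and $1$. Removing $a$ from both states gives an HT-model, while removing it only from state $0$ does not. So the formula has neither property.
\end{proof}

\subsection{Proofs of Section~\ref{sec:translation}}

\begin{proof}[Proof of Lemma~\ref{lem:nec} for Theorem~\ref{thm:all}]
Let $P$ be as in (a). Suppose that $\bH,\bG\in\here{\varphi}{\bT}$, that $\bG$ agrees with $\bT$ below $k$, and that $\bK=\bH\spl{k}\bG\notin\here{\varphi}{\bT}$. We use temporal versions of the contexts of \citet{lpv}. For $\tr X\le\bT$, let
\[
\Gamma_{\tr X}=\{\nxt^ia\mid a\in X_i\}\cup\{\nxt^ia\to\nxt^jb\mid a\in T_i\setminus X_i,\ b\in T_j\setminus X_j\},
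\]
where $i,j$ range over $[0..\lambda)$. Then $\here{\Gamma_{\tr X}}{\bT}=\{\tr X,\bT\}$. Thus $\bT$ is an equilibrium model of $\{\varphi\}\cup\Gamma_\bK$, and so it is the projection of an equilibrium model $\bT'$ of $P\cup\Gamma_\bK$. This means that
\begin{equation}\label{eq:only}
\bT'\text{ is the only member of }\here{P}{\bT'}\text{ whose projection is }\bK\text{ or }\bT .
\end{equation}

Every $\tr X\in\here{\varphi}{\bT}$ is the projection of some $\tr X'\in\here{P}{\bT'}$. This is clear for $\tr X=\bT$. Otherwise $\bT$ is not an equilibrium model of $\{\varphi\}\cup\Gamma_{\tr X}$, so the total model $\bT'$ of $P\cup\Gamma_{\tr X}$ is not in equilibrium. Hence some $\tr X'\in\here{P}{\bT'}\setminus\{\bT'\}$ projects to $\tr X$ or $\bT$, and \eqref{eq:only} excludes $\bT$.

Choose such traces $\bH'$ and $\bG'$ for $\bH$ and $\bG$. By Proposition~\ref{prop:pc}, $\bG'\spl{k}\bT'\in\here{P}{\bT'}$. This trace projects to $\bT$, so it equals $\bT'$ by~\eqref{eq:only}. Hence $\bG'$ agrees with $\bT'$ below $k$. By Proposition~\ref{prop:pc} again, $\bH'\spl{k}\bG'\in\here{P}{\bT'}$. Its projection is $\bK\ne\bT$, which contradicts~\eqref{eq:only}.
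\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:nec} for Theorem~\ref{thm:forward}]
Let $P$ be as in (a). Suppose that $\bH\in\here{\varphi}{\bT}$ first differs from $\bT$ at $k$, and that $\tr D=\first(\bH)\notin\here{\varphi}{\bT}$. Take new atoms $t_0,\dots,t_{\lambda-1},e$. For $\tr X\in\{\bH,\tr D\}$, let $\Delta_{\tr X}$ be the present-centered program
\begin{align*}
&t_0, &&\wnxt\Box(\prv t_{i-1}\to t_i)\quad(0<i<\lambda),\\
&\Box(t_i\to a)\quad(a\in X_i), &&\Box(t_k\wedge a\to e)\quad(a\in T_k\setminus H_k),\\
&\wnxt\Box(\prv e\to e), &&\Box(t_i\wedge e\to a)\quad(a\in T_i).
\end{align*}
Obtain $\tr V$ from $\bT$ by adding $t_i$ to state $i$, for each $i$, and $e$ to all states from $k$ on. Obtain $\tr X^*$ from $\tr X$ by adding only the atoms $t_i$. Both $\tr V$ and $\tr X^*$ belong to $\here{\Delta_{\tr X}}{\tr V}$.

Any $\tr Y\in\here{\Delta_{\tr X}}{\tr V}$ satisfies $\tr Y\ge\tr X^*$, so it agrees with $\tr V$ below $k$. If $e\in Y_k$, the last two kinds of rules give $\tr Y=\tr V$. Otherwise $Y_k=H_k\cup\{t_k\}$. This has two consequences.
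\begin{enumerate}
\item $\here{\Delta_\bH}{\tr V}$ and $\here{\Delta_{\tr D}}{\tr V}$ contain the same point deviations. The only candidate is $\first(\bH^*)=\first(\tr D^*)$, which lies in both by Proposition~\ref{prop:pc}.
\item Every member of $\here{\Delta_{\tr D}}{\tr V}\setminus\{\tr V\}$ projects to $\tr D$ on $\A$. So $\tr V$ is an equilibrium model of $\{\varphi\}\cup\Delta_{\tr D}$.
\end{enumerate}
Let $\tr V'$ be an equilibrium model of $P\cup\Delta_{\tr D}$ that projects to $\tr V$. The trace $\bH^*$ shows that $\tr V$ is not an equilibrium model of $\{\varphi\}\cup\Delta_\bH$. Hence the total model $\tr V'$ of $P\cup\Delta_\bH$ is not in equilibrium. By Proposition~\ref{prop:pc}, $\here{P\cup\Delta_\bH}{\tr V'}$ contains a point deviation $\tr Y'$. Its projection onto the alphabet of the context is $\tr V$ or a point deviation of $\tr V$. By the first consequence, $\tr Y'$ also satisfies $\Delta_{\tr D}$, which contradicts the choice of $\tr V'$.
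\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:sum}]
We use Lemma~\ref{lem:eq}. Put $r_i=(q-i)n$, $R=qn+1$ and $Q=\{0,1,2\}^q$, and fix a word of length $\lambda$.

\emph{Local evaluation.} For a position $k$ and $z\in Q$, we define functions $u_i^{k,z}$ on $[k-r_i..k+r_i]$, successively for $i=1,\dots,q$. We take $z_i$ as the assumed value of $\psi_i$ at $k+\delta_i(r_i+1)$ and apply~\eqref{eq:local} across the interval, with $u_j^{k,z}$ in place of $v_j$ for $j<i$. This is possible because $r_j\ge r_i+n$. It reads only letters in $[k-qn..k+qn]$.

Call $z_i$ \emph{correct for $k$} if $z_i=v_i(k+\delta_i(r_i+1))$. If $z_1,\dots,z_i$ are correct for $k$, then $u_i^{k,z}$ agrees with $v_i$ on its domain.

\emph{Matrices.} We define Boolean $Q\times Q$ matrices $E_k$. For blank $k$, $E_k$ is the identity. For $k\in[0..\lambda)$, we let $E_k(z,z')=1$ iff all of the following hold.
\begin{enumerate}
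\item If $k=0$, then $z_i=b_i$ whenever $\delta_i=-1$. If $k=\lambda-1$, then $z_i=b_i$ whenever $\delta_i=1$.
\item If $k<\lambda-1$, then $z_i=u_i^{k+1,z'}(k+1+r_i)$ whenever $\delta_i=1$, and $z'_i=u_i^{k,z}(k-r_i)$ whenever $\delta_i=-1$.
\item If $k=0$, then $u_q^{0,z}(0)=2$.
\end{enumerate}
The neighboring letters reveal whether $k$ is first or last. So $E_k$ is a function of the letters in $[k-R..k+R]$ alone, and it is computable in time polynomial in $3^q$ and $n$.

Consider a sequence $z^0,\dots,z^{\lambda}$ in $Q$. We claim that all pairs $(z^k,z^{k+1})$ satisfy conditions 1 and~2 iff every $z_i^k$ with $k<\lambda$ is correct for $k$. Correct values clearly satisfy the conditions. For the converse we use induction on $i$. Let $\delta_i=1$. Then $z_i^{\lambda-1}=b_i$ is correct, since position $\lambda+r_i$ is blank. If $z_i^{k+1}$ is correct, then $u_i^{k+1,z^{k+1}}$ agrees with $v_i$, since the components below $i$ are correct by induction. By condition~2, $z_i^k$ is then correct. For $\delta_i=-1$ the same argument runs upwards from $k=0$.

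For correct values, condition~3 says that $\varphi$ holds at $0$. With Boolean matrix products and the all-ones vector $\mathbf 1$, the word therefore satisfies $\varphi$ iff
\begin{equation}\label{eq:prod}
\mathbf 1^{\top}E_0E_1\cdots E_{\lambda-1}\mathbf 1=1 .
\end{equation}

\emph{Summaries.} Let the word be $uv$, where $u$ ends at position $k\ge-1$. Let $\alpha(u)$ consist of the letters in $(k-2R..k]$ and the row vector $\mathbf 1^\top\prod_{j\le k-R}E_j$. Let $\beta(v)$ consist of the letters in $(k..k+2R]$ and the column vector $\bigl(\prod_{j>k+R}E_j\bigr)\mathbf 1$. These depend only on $u$ and only on $v$, respectively.

Given one more letter, $\Step$ knows all letters needed for $E_{k+1-R}$. It multiplies its vector by this matrix and shifts its window. $\Back$ is symmetric. $\Test$ computes the missing matrices $E_j$, for $k-R<j\le k+R$, from the $4R$ stored letters and evaluates~\eqref{eq:prod}. All three algorithms work on strings of fixed length and take time polynomial in $3^q$ and $n$. The standard simulation of Turing machines by circuits yields the required circuits within a bound of the same form. Since $q\le2|\varphi|$, the lemma follows.
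\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:prog}]
\emph{Total models.} Fix $\bT$ over $\A$, and let $w_0\cdots w_{\lambda-1}$ be the word of $\langle\bT,\bT\rangle$. In state $k$, the constraints of the guessing layer force $Y=T_k$ and $d=d_k$. By induction from the two ends, they also force
\[
\alpha^-=\alpha(w_0\cdots w_{k-1}),\qquad \beta^+=\beta(w_{k+1}\cdots w_{\lambda-1}),
\]
and hence the values of all wires of $C_1$. By Lemma~\ref{lem:sum}, these values satisfy all constraints iff $\bT$ is a total model of $\varphi$. Rules (R3) and (R1) force $\sat$ and all atoms $g^b$ into every state. This satisfies all of Table~\ref{tbl:check}, where the second rule of (R5) holds because $Y=T_k$. So $\widehat\bT$ exists iff $\bT$ is a total model of $\varphi$, and it is unique.

\emph{From models to segments.} Let $\bH'\in\here{\pi(\varphi)}{\widehat\bT}$ and $\bH=\bH'|_\A$. The trace $\bH'$ agrees with $\widehat\bT$ on the wires of $C_1$. Call $k$ \emph{saturated} if $\sat\in H'_k$. In that case $H'_k=\widehat T_k$ by (R1) and (R5).

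Let $k$ be unsaturated. By (R1), $H'_k$ gives each wire of $C_2$ exactly one value. By (R2)--(R4), these values satisfy~\eqref{eq:c2}, with $Y,d,\alpha^-,\beta^+$ taken from the guessing layer. By (R5) and $X\subseteq Y$, we have $X=H_k$. Suppose that $\rho=0$. The first rule of (R6) gives $k>0$. Position $k-1$ is unsaturated, since otherwise (R6) would give both values to each bit of $\sigma^-$. By (R6) again, $\sigma^-$ equals the previous value of $\sigma^+$.

The unsaturated positions therefore split into intervals $[i..j]$, with $\rho=1$ at $i$ and $\rho=0$ on $(i..j]$. At $i$, \eqref{eq:c2} gives $H_i\ne T_i$ and $\sigma^-=\alpha(w_0\cdots w_{i-1})$. By induction on $l\in[i..j]$, the value of $\sigma^+$ at $l$ is the summary of the first $l+1$ letters of the word of $\langle\bH^{[i..l]},\bT\rangle$. The value of $\beta^+$ at $l$ is the summary of its remaining letters. So $\Test(\sigma^+,\beta^+)=1$ means that $\bH^{[i..l]}\in\here{\varphi}{\bT}$, and $\bH$ is segmentable. If $\bH=\bT$, there can be no such interval, and then $\bH'=\widehat\bT$.

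\emph{From segments to models.} Let $\bH$ be segmentable. Outside the segments, put $H'_l=\widehat T_l$. For $l$ in a segment $[i..j]$, evaluate $C_2$ with $X=H_l$, with $\rho=1$ iff $l=i$, and with $\sigma^-$ and $\sigma^+$ the summaries of the first $l$ and $l+1$ letters of the word of $\langle\bH^{[i..l]},\bT\rangle$. The other inputs come from the guessing layer. The output is $1$. Let $H'_l$ consist of $H_l$, the wires of $C_1$ that belong to $\widehat T_l$, and the atom $g^b$ for each wire $g$ of $C_2$ with value $b$.

The guessing layer and (R1)--(R5) hold by construction. In particular, $\neg\sat\to\bot$ holds because $\sat\in\widehat T_l$. The initial rule $\rho^1$ holds because position $0$ is saturated or starts a segment. The dynamic rules of (R6) have a true head at saturated positions and a false body at the start of a segment. Elsewhere they hold because $\sigma^-$ equals the previous $\sigma^+$. Hence $\bH'\in\here{\pi(\varphi)}{\widehat\bT}$.
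\end{proof}

\subsection{Proofs of Section~\ref{sec:cost}}

\begin{proof}[Proof of Lemma~\ref{lem:local}]
By Proposition~\ref{prop:pc}, a total model $\bT$ is in equilibrium iff no point deviation satisfies $P$. A point deviation at $k$ satisfies every instance at a position $l\ne k$: if the body holds, then it holds in $\bT$, so the head holds in $\bT$, and state $l$ is unchanged. We can thus take the following condition at $k$. The instances at $k$ hold in $\bT$, and no point deviation at $k$ satisfies all of them. This depends only on the stated data, and it can be checked by enumerating the subsets of $T_k$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
In $\theta_{m,1}$, the conjuncts $\Box(s\to c)$ and $\wnxt\Box(s\wedge\neg\prv s\to\bot)$ are present-centered rules. The others are initial past-future rules with an empty body.

For either formula, the total models $\bT$ are the traces in which $c$ holds everywhere and $s$ holds exactly on a non-empty prefix. The \emph{vector} of a state is its valuation of $p_1,\dots,p_m$. A \emph{gap} of $\bH\le\bT$ is a position $k$ with $c\notin H_k$. The conjuncts other than $\Diamond(s\wedge\mu_r)$ say that $\bH$ differs from $\bT$ only by gaps, and that no $s$-position is a gap.

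Let $\bH\ne\bT$ be such a trace, let $f$ be its first gap, and consider an $s$-position $j$, so that $j<f$. Then $\gamma_1(\ell)$ holds at $j$ iff $\ell$ holds at every gap. Moreover, $\gamma_2(\ell)$ holds at $j$ iff $\ell$ holds at $f$. Indeed, $\Box c$ fails at $j$, a witness for the until cannot lie beyond $f$, and $c\to\Box c$ fails before $f$ and holds at $f$. Therefore:
\begin{itemize}
\item $\bH$ satisfies $\theta_{m,1}$ iff some $s$-position has the same vector as every gap;
\item $\bH$ satisfies $\theta_{m,2}$ iff some $s$-position has the same vector as the first gap.
\end{itemize}
If $\bG$ agrees with $\bT$ below $k$, then $\bH\spl{k}\bG$ either has the same first gap as $\bH$ or equals $\bG$. So $\theta_{m,2}$ is closed under splicing. For both formulas, a total model is in equilibrium iff no vector occurs both at an $s$-position and at a position without $s$.

We now use $\tau(k)=k$. For a non-empty proper subset $S$ of $\{0,1\}^m$, let $u_S$ list the vectors in $S$, in states containing $s$ and $c$. Let $v_S$ list the vectors outside $S$, in states containing $c$ but not $s$. Then $u_Sv_{S'}$ is an equilibrium model iff $S\subseteq S'$.

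Let $P$ be a present-centered program with $N$ atoms that replaces the formula in the empty context. For each $S$, choose an equilibrium model $u'_Sv'_S$ of $P$ whose two parts project to $u_S$ and $v_S$. By minimality, it contains only atoms of $P$. Suppose that $u'_S$ and $u'_{S'}$ end in the same state. By Lemma~\ref{lem:local}, $u'_Sv'_{S'}$ and $u'_{S'}v'_S$ are equilibrium models of $P$, and so $S=S'$. Hence $2^N\ge2^{2^m}-2$, which for $m\ge2$ gives $N\ge2^m$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:expspace}]
\emph{Upper bound.} Let $\varphi$ be closed under first deviations. By Proposition~\ref{prop:pf}, this covers past-future rules. By Theorem~\ref{thm:forward}, $\varphi$ has an equilibrium model iff $\pi(\varphi)$ has one. By Theorem~\ref{thm:size}, $\pi(\varphi)$ can be constructed in time singly exponential in the binary encoding of $\varphi$. It does not distinguish delays above $n_\varphi$. We guess an equilibrium model state by state, with delays in $[1..n_\varphi+1]$, keep two states at a time, and apply Lemma~\ref{lem:local}. Savitch's theorem removes the nondeterminism.

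\emph{Lower bound.} The following problem is \textsc{ExpSpace}-complete \citep{tiling}. We are given a finite set of tiles, horizontal and vertical compatibility relations, a first and a last tile, and $m\ge1$ in unary. The question is whether some rectangle of width $2^m$ has a compatible tiling that starts with the first tile and ends with the last.

We list the cells row by row, with one atom per tile and with the column number written in $p_1,\dots,p_m$. A future LTL formula $\chi$ of polynomial size expresses all requirements except vertical compatibility. It says that the column number starts at $0$, increases modulo $2^m$ and ends at $2^m-1$, that each state has exactly one tile, and that the first tile, the last tile and horizontal neighbors are correct. Let $z=p_1\wedge\dots\wedge p_m$, which marks the ends of rows, and let
\[
\nu=(c\wedge\neg z)\U\Bigl(c\wedge z\wedge\nxt\bigl(\neg z\U(z\wedge\wnxt\Box c)\bigr)\Bigr).
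\]
Our theory consists of $\Box(x\vee\neg x)$ for all atoms $x\ne c$, the formulas $\neg\neg\chi$ and $\Box\neg\neg c$, and
\begin{equation}\label{eq:tile}
\Box c\ \vee\bigvee_{(t,t')}\Bigl(c\U\bigl(t\wedge\gamma_1(t')\wedge\mu_1\wedge\nu\bigr)\Bigr),
\end{equation}
where $(t,t')$ ranges over the vertically incompatible pairs. All these are non-metric initial past-future rules with an empty body. The total models are the models of $\chi$ in which $c$ holds everywhere.

Let $\bT$ be a total model, and suppose that $\bH\ne\bT$ satisfies the theory. Then $\bH$ differs from $\bT$ only by gaps, and some until in~\eqref{eq:tile} has a witness $j$. There is no gap before $j$. By $\nu$, all gaps lie in the row after that of $j$, and by $\mu_1$ they lie in the column of $j$. So $j+2^m$ is the only gap. It carries $t'$ by $\gamma_1(t')$, while $j$ carries $t$, so vertical compatibility is violated. Conversely, if the tiles at $j$ and $j+2^m$ are incompatible, removing $c$ at $j+2^m$ gives an HT-model. The equilibrium models are therefore exactly the encodings of correct tilings.
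\end{proof}

\end{document}
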